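# Limits on Almost Global Convergence of Continuous Observers for Visual Simultaneous Localisation and Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant observers for Visual Simultaneous Localisation and Mapping (VSLAM) estimate a bearing for each of $n$ landmarks and can converge from almost every initial condition. This paper studies how much of that guarantee survives as $n$ grows. We consider observers whose bearing estimates start from a fixed value and depend continuously on time and on the measurements, and take the true initial bearings to be independent and uniform.

If each bearing may carry a worst-case bias of $\delta\le1$ radians, no such observer recovers from more than a fraction $\cos^{2n}(\delta/2)$ of initial conditions. The gradient observer of van Goor et al. (2020) attains this value. Without noise, its settling time is also optimal, up to an additive term independent of $n$, among smooth innovations in the same architecture with the same bound on the rate of expansion.

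If the biases instead share an $\ell_p$ budget, $1<p<\infty$, then coupling the landmarks helps, and we determine the best fraction up to constants in the exponent and prefactor. For $p=2$, the bias tolerated on half of all initial conditions rises from order $n^{-1/2}$ to the optimal order $\sqrt{(\log n)/n}$. The coupled observer comes from a probabilistic construction and is not claimed to be efficient.

## 1 Introduction

Non-linear observers are attractive for VSLAM because they are cheap to run and come with convergence guarantees for large initial errors. Work by van Goor *et al.* (2019) introduced a symmetry under which bearing measurements are equivariant. Using inverse depth and optical flow, van Goor *et al.* (2020) derived from it a constant gain observer that treats each landmark separately and converges almost globally from an arbitrary origin configuration. We call this the *gradient observer*. The symmetry has since been used for bearing-only observers (van Goor et al., 2021) and visual-inertial filters (van Goor and Mahony, 2023), and almost global convergence remains a common guarantee in recent designs (Bouazza et al., 2026). The exceptional set of the gradient observer has measure zero, but it gains a new piece with every landmark. This raises the question of whether a design that couples the landmarks, or carries extra states, could keep typical initial conditions further from it.

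The existence of an exceptional set is a classical topological obstruction (Bhat and Bernstein, 2000), and its link with measurement noise is well understood qualitatively (Sanfelice et al., 2006; Mayhew and Teel, 2011). Almost global input-to-state stability (Angeli, 2004; Vasconcelos et al., 2011) gives convergence from almost every initial condition for each fixed disturbance. These results do not bound the proportion of initial conditions that withstand every small disturbance. The closest quantitative work known to us concerns cutting all non-trivial loops of a high-dimensional torus. Bollobás *et al.* (2008) show that the product cut is exactly optimal on the discrete torus with $\ell_\infty$ adjacency. Kindler *et al.* (2008), building on Raz (2008), show that a random foam has area of order $\sqrt n$ in place of $n$. Alon and Klartag (2009) relate this to a Dirichlet eigenvalue, and Braverman and Minzer (2020) treat permutation-symmetric foams. A product of spheres is simply connected, so these results do not apply to it. Moreover, a foam is not in itself a basin of attraction.

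In this paper, we bound the performance of every continuous observer with a fixed initial estimate, for uniformly distributed initial bearings.

- Theorem 5.1 shows that the gradient observer is exactly optimal against a bounded bias on each bearing.
- Theorem 5.3 shows that, within the equivariant architecture and at a given rate of expansion, its noise-free settling time is optimal up to an additive term independent of $n$. This rests on a volume inequality for Lipschitz maps of a product of spheres (Lemma 4.2), which we have not found elsewhere.
- Theorems 5.4 and 6.4 give matching bounds for a shared $\ell_p$ budget, $1<p<\infty$, where the gradient observer is not optimal for large $n$. The improved observer changes only the innovation and keeps almost global asymptotic and local exponential stability.

The construction borrows the random shifts of a product density from Kindler *et al.* (2008). A no-crossing argument from optimal transport then places the resulting cells in a single basin.

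## 2 Notation

The angle between $a,b\in\mathrm S^2$ is $d(a,b)$. The area measure $\sigma$ is normalised to total mass one, so a cap of radius $r$ has measure $\sin^2(r/2)$. We write $a^\times b=a\times b$ and $\Pi_a=I_3-aa^\top$.

The *bearing space* is $\mathcal Y=(\mathrm S^2)^n$, with the product Riemannian metric and the measure $\mu=\sigma^{\otimes n}$. A *coordinate sphere* is a subset obtained by fixing all components but one. For $1\le p\le\infty$, let
$$d_p(y,y')=\big\|(d(y_i,y_i'))_{i=1}^n\big\|_p .$$
The closed $d_p$-ball is $B_p(y,\delta)$, and $A^\delta=\bigcup_{y\in A}B_p(y,\delta)$. The group $\mathbf{SO}(3)^n$ acts transitively on $\mathcal Y$ and preserves $\mu$ and $d_p$.

Throughout, $0<\delta\le1$. For $1<p<\infty$, put $q=p/(p-1)$ and
$$L=\int_\delta^\pi u^{1-p}\,\mathrm du,\qquad \kappa=\delta\,n^{1/q}L^{-1/p}. \tag{1}$$
The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change between lines.

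## 3 Problem formulation

Let $y(t)\in\mathcal Y$ be the body-frame bearings of $n$ static landmarks, and let $\tilde y(t)$ be their measured values. As in van Goor et al. (2020), the optical flow is obtained by differentiating the measurements, $\phi_i=\dot{\tilde y}_i$.

The bearing part of their observer does not depend on its depth and pose parts. For an origin $y^\circ\in\mathcal Y$ it is
$$\dot{\hat Q}_i=\hat Q_i(\phi_i\times\tilde y_i)^\times-\Delta_i\hat Q_i,\qquad \hat Q_i(0)=I_3,\qquad \hat y_i=\hat Q_i^\top y_i^\circ ,$$
with output error $e_i=\hat Q_i\tilde y_i$. Given any smooth vector field $X(t,e)$ on $\mathcal Y$, choose the innovation $\Delta_i=-(e_i\times X_i(t,e))^\times$. Since $(\phi_i\times\tilde y_i)\times\tilde y_i=-\phi_i$, one has
$$\dot e=X(t,e),\qquad e(0)=\tilde y(0),\qquad d(\hat y_i,\tilde y_i)=d(e_i,y_i^\circ). \tag{2}$$
We call this the *equivariant observer with field $X$*.

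The gradient observer with gain $k>0$ has field $X^\circ_i=k\Pi_{e_i}y_i^\circ$. The angles $\theta_i=d(e_i,y_i^\circ)$ then satisfy $\dot\theta_i=-k\sin\theta_i$, so
$$\tan(\theta_i(t)/2)=\mathrm e^{-kt}\tan(\theta_i(0)/2). \tag{3}$$
Its basin of attraction is $\mathcal A^\circ=\{e: e_i\ne-y_i^\circ\text{ for all }i\}$.

The bounds on robustness hold for a larger class, defined by the response to a robot at rest. Fix the depths, set the velocity and flow to zero, and let $\tilde y$ be constant.

**Definition 3.1.** An observer is *continuous* if its bearing estimate $\hat y(t;\tilde y)\in\mathcal Y$ is continuous on a relatively open set $\{(t,\tilde y):0\le t<t_{\max}(\tilde y)\}$, where $t_{\max}>0$, and $\hat y(0;\tilde y)$ does not depend on $\tilde y$. It is *decoupled* if it is a product of $n$ continuous observers for one landmark each.

This includes every locally Lipschitz differential equation with a fixed initial state and a continuous output map to $\mathcal Y$. Extra states, Riccati gains and time-varying gains are all allowed.

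**Definition 3.2.** Let $\mathcal R^T$ be the set of $y\in\mathcal Y$ such that every $\tilde y\in B_p(y,\delta)$ satisfies $t_{\max}(\tilde y)=\infty$ and
$$d_\infty(\hat y(t;\tilde y),y)\le\pi/2\quad\text{for all }t\ge T .$$
The *robust basin* is $\mathcal R_{p,\delta}=\bigcup_T\mathcal R^T$. The supremum of $\mu(\mathcal R_{p,\delta})$ over all continuous observers is $\beta_p(n,\delta)$.

The sets $\mathcal R^T$ increase with $T$. Each is relatively closed in a countable intersection of open sets, and hence is Borel.

The requirement in Definition 3.2 is deliberately weak, which strengthens the impossibility results. The observers that attain the bounds satisfy much more.

**Lemma 3.3.** *Let $X$ be time-invariant, with $y^\circ$ asymptotically stable and basin $\mathcal A$. If $B_p(y(0),\delta)\subset\mathcal A$, then $y(0)\in\mathcal R_{p,\delta}$. Furthermore, for every robot motion and every $C^1$ measurement with $d_p(\tilde y(t),y(t))\le\delta$ at all times,*
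$$\limsup_{t\to\infty}d_p(\hat y(t),y(t))\le\delta .$$

*Proof.* By (2), $e(0)$ lies in the compact set $B_p(y(0),\delta)$. Convergence to $y^\circ$ is uniform on compact subsets of $\mathcal A$. Both claims follow from $d_p(\hat y,y)\le d_p(e,y^\circ)+\delta$ and $\delta<\pi/2$. ∎

**Remark 3.4.** The bias is chosen after the initial condition, and $\mu$ models an origin unrelated to the scene. The bounds do not restrict observers that are initialised from a measurement or that jump. Nor do they restrict observers whose landmark estimates may pass through the camera centre, such as the Euclidean filter of Guerreiro *et al.* (2013).

## 4 Topology of the bearing space

Three lemmas underlie the bounds. The first applies the usual obstruction to one landmark at a time. Call a compact set $A\subset\mathcal Y$ *admissible* if $A^\delta$ contains no coordinate sphere.

**Lemma 4.1.** *For $1\le p\le\infty$, one has $\beta_p(n,\delta)\le\sup\{\mu(A):A\text{ admissible}\}$.*

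*Proof.* By inner regularity, it suffices to show that every compact $A\subset\mathcal R^T$ is admissible. Suppose that $A^\delta$ contains a coordinate sphere $\{\tilde y(v):v\in\mathrm S^2\}$, where $\tilde y_i(v)=v$. Then $h_t(v)=\hat y_i(t;\tilde y(v))$ is a homotopy from a constant map to $h_T$. However,
$$d(h_T(v),v)\le\pi/2+\delta<\pi ,$$
so $h_T$ is homotopic to the identity along shortest geodesics. This is impossible, since $\mathrm S^2$ is not contractible. ∎

The second lemma limits how much of $\mathcal Y$ a map of bounded expansion can send into a product set.

**Lemma 4.2.** *Let $E:\mathcal Y\to\mathcal Y$ be smooth and homotopic to the identity, with operator norm $\|\mathrm dE\|\le\Lambda$ everywhere, where $\Lambda\ge1$. For compact sets $K_i\subset\mathrm S^2$,*
$$\mu\big(E^{-1}(K_1\times\dots\times K_n)\big)\le\prod_{i=1}^n\Big(1-\frac{1-\sigma(K_i)}{\Lambda^2}\Big).$$

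*Proof.* Let $\omega$ be the area form of $\mathrm S^2$ with integral one, let $P_i$ be the $i$th projection, and put $E_i=P_i\circ E$. Choose smooth functions $\chi_i:\mathrm S^2\to[0,1]$ that vanish on $K_i$, and define
$$b_i=\int\chi_i\omega,\qquad \eta_i=P_i^*\omega-\Lambda^{-2}E_i^*(\chi_i\omega).$$
Since $E_i$ is homotopic to $P_i$, the closed form $\eta_i$ is cohomologous to $(1-b_i\Lambda^{-2})P_i^*\omega$. Writing $\eta_1\wedge\dots\wedge\eta_n=J\,\mathrm d\mu$, it follows that
$$\int J\,\mathrm d\mu=\prod_i(1-b_i\Lambda^{-2}). \tag{4}$$
On $E^{-1}(\prod_iK_i)$ one has $J=1$. We claim that $J\ge0$ everywhere.

Fix $y$, and choose positively oriented orthonormal bases of the tangent planes at each $y_i$ and each $E_i(y)$. Let $M$ be the $2n\times2n$ matrix of $\Lambda^{-1}\mathrm dE$, so that $\|M\|\le1$. Put $a_i=\chi_i(E_i(y))$. Expanding the wedge product gives
$$J(y)=\sum_{S\subset\{1,\dots,n\}}\det M_S\prod_{i\in S}(-a_i), \tag{5}$$
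where $M_S$ is the principal submatrix on the index pairs belonging to $S$.

For $\varepsilon\in\{\pm1\}^n$, let $D_\varepsilon$ be the diagonal matrix whose $i$th pair of entries is $(\varepsilon_i\sqrt{a_i},-\varepsilon_i\sqrt{a_i})$. Expand $\det(I+D_\varepsilon M)$ in principal minors and average over $\varepsilon$, a device familiar from Godsil and Gutman (1981). Every minor that uses exactly one index of some pair cancels. A complete pair contributes the factor $-a_i$. The average is therefore (5).

Since $\|D_\varepsilon M\|\le1$, the matrix $I+sD_\varepsilon M$ is invertible for $0\le s<1$. Hence $\det(I+D_\varepsilon M)\ge0$, and the claim follows.

Thus (4) is an upper bound for $\mu(E^{-1}(\prod_iK_i))$. Letting $b_i\to1-\sigma(K_i)$ completes the proof. ∎

The third lemma measures the cost of a single hole in a sphere.

**Lemma 4.3.** *Let $1<p<\infty$. If a Lipschitz function $f$ on $\mathrm S^2$ vanishes on a cap of radius $\delta/2$, then*
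$$\int|f|^q\,\mathrm d\sigma\le H\int|\nabla f|^q\,\mathrm d\sigma,\qquad H=CL^{q-1}.$$

*Proof.* Use polar coordinates $(u,\varphi)$ about the centre of the cap. For almost every $\varphi$ and all $\delta/2\le u<\pi$, Hölder's inequality along the meridian gives
$$|f(u,\varphi)|^q\le W(u)^{q-1}\int_0^\pi|\nabla f(v,\varphi)|^q\sin v\,\mathrm dv,\qquad W(u)=\int_{\delta/2}^u\sin^{1-p}v\,\mathrm dv .$$
Splitting the last integral at $\pi/2$ shows that $W(u)\le CL+2\sin^{1-p}u$. Since $(p-1)(q-1)=1$,
$$W(u)^{q-1}\sin u\le C(L^{q-1}+1)\le CL^{q-1},$$
where the last step uses $L\ge\int_1^\pi u^{1-p}\,\mathrm du$. Now integrate against $\sin u\,\mathrm du\,\mathrm d\varphi$. ∎

## 5 Limits on observer performance

### 5.1 A bound on each bias

We use Lévy's isoperimetric inequality (see Figiel et al., 1977). It states that if a compact set $W\subset\mathrm S^2$ has the measure of a cap of radius $r>0$, and $r+\delta\le\pi$, then its closed $\delta$-neighbourhood $W^\delta$ has at least the measure of a cap of radius $r+\delta$.

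**Theorem 5.1.** *For all $n\ge1$ and $0<\delta\le1$,*
$$\beta_\infty(n,\delta)=\cos^{2n}(\delta/2).$$
*For every $1\le p\le\infty$, the same number is the largest value of $\mu(\mathcal R_{p,\delta})$ among decoupled observers. The gradient observer attains it in both cases.*

*Proof.* By Lemma 3.3, the robust basin of the gradient observer contains every $y$ with $d(y_i,-y_i^\circ)>\delta$ for all $i$. This set has measure $\cos^{2n}(\delta/2)$.

For the converse, let $A_0$ be admissible for $p=\infty$. Obtain $A_i$ from $A_{i-1}$ by allowing the $i$th component to move by at most $\delta$, so that $A_n=A_0^\delta$. Fix all components except the $i$th. If $W$ is the resulting slice of $A_{i-1}$, then the slice of $A_i$ is $W^\delta$.

Admissibility gives $W^\delta\ne\mathrm S^2$, so $W$ misses a cap of radius $\delta$. Hence $\sigma(W)=\sin^2(r/2)$ with $r\le\pi-\delta$. If $r>0$, Lévy's inequality gives
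$$\sqrt{\frac{\sigma(W^\delta)}{\sigma(W)}}\ge\cos\frac\delta2+\sin\frac\delta2\cot\frac r2\ge\cos\frac\delta2+\sin\frac\delta2\tan\frac\delta2=\frac1{\cos(\delta/2)} .$$
By Fubini's theorem, $\mu(A_{i-1})\le\cos^2(\delta/2)\mu(A_i)$. Therefore $\mu(A_0)\le\cos^{2n}(\delta/2)$, and Lemma 4.1 applies.

Finally, consider a decoupled observer and fix $T$. By the homotopy argument of Lemma 4.1, there is a measurement $v_i\in\mathrm S^2$ for which the $i$th estimate at time $T$ is undefined or equals $-v_i$. If $d(y_i,v_i)\le\delta$, then moving $y_i$ alone to $v_i$ is within the budget for every $p$. The estimate is then undefined or has error at least $\pi-\delta>\pi/2$. Thus $\mathcal R^T$ avoids one cap of radius $\delta$ in each factor, which gives the bound. ∎

**Remark 5.2.** For $\delta=0.1$ rad and $n=400$, the largest map simulated by van Goor *et al.* (2020), the optimal fraction is about $0.37$. For $n=4000$ it is below $5\times10^{-5}$. No tuning, coupling or additional state within Definition 3.1 improves these figures.

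### 5.2 Settling time

Suppose now that there is no noise. For the equivariant observer with field $X$ and a tolerance $0<\alpha<\pi$, let
$$S_X(t,\alpha)=\mu\{y(0):d_\infty(\hat y(t),y(t))\le\alpha\}.$$
By (2), this does not depend on the motion of the robot.

Scaling $X$ rescales time, so a comparison needs some bound on the gain. We say that $X$ has *expansion rate at most $k$* if $\langle\nabla_vX,v\rangle\le k|v|^2$ for all tangent vectors $v$ and all times. This places no limit on contraction. The gradient observer satisfies it, since
$$\langle\nabla_vX^\circ,v\rangle=-k\sum_i\cos\theta_i\,|v_i|^2 .$$

**Theorem 5.3.** *Let $X$ be a smooth, possibly time-varying, field with expansion rate at most $k$, and let $X^\circ$ have gain $k$. For all $n\ge1$, $t\ge0$ and $0<\alpha<\pi$,*
$$S_X(t,\alpha)\le\big(1-\cos^2(\alpha/2)\,\mathrm e^{-2kt}\big)^n\le S_{X^\circ}(t+\tau,\alpha),\qquad \tau=\frac1k\log\frac1{\sin(\alpha/2)} .$$

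*Proof.* The flow $E_t$ of $X$ is homotopic to the identity. A solution $v$ of the variational equation satisfies
$$\frac{\mathrm d}{\mathrm dt}|v|^2=2\langle\nabla_vX,v\rangle\le2k|v|^2,$$
so $\|\mathrm dE_t\|\le\mathrm e^{kt}$. The first inequality is Lemma 4.2, with $K_i$ the closed cap of radius $\alpha$ about $y_i^\circ$.

From (3),
$$S_{X^\circ}(t,\alpha)=\big(1+\cot^2(\alpha/2)\,\mathrm e^{-2kt}\big)^{-n}.$$
The second inequality follows from $\cot^2(\alpha/2)\mathrm e^{-2k\tau}=\cos^2(\alpha/2)$ and $1-x\le(1+x)^{-1}$. ∎

For fixed $k$ and $\alpha$, every such observer therefore needs time at least $(\log n)/(2k)-O(1)$ to settle half of its initial conditions. With $\alpha=\pi/2$, none is ahead of the gradient observer by more than $0.35/k$, at any time or map size.

### 5.3 A shared budget

The next bound combines Lemma 4.3 with an exponential weight, in the manner of Agmon (1982).

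**Theorem 5.4.** *For $1<p<\infty$, $n\ge1$ and $0<\delta\le1$, with $\kappa$ given by (1),*
$$\beta_p(n,\delta)\le2^q\,\mathrm e^{-c\kappa}.$$

*Proof.* Let $A$ be admissible and non-empty. With $H$ from Lemma 4.3, define
$$\rho(y)=d_p(y,A),\qquad a=\tfrac12(n/H)^{1/q},\qquad f=\exp\big(a(\delta/2-\rho)_+\big)-1 .$$
The function $\rho$ is 1-Lipschitz for $d_p$, so $\sum_i|\nabla_i\rho|^q\le1$ almost everywhere, where $\nabla_i$ is the gradient in the $i$th factor. Hence
$$\sum_i|\nabla_if|^q\le a^q(1+f)^q .$$

Every coordinate sphere contains a point with $\rho>\delta$, and $f$ vanishes on the cap of radius $\delta/2$ about that point. Apply Lemma 4.3 on each coordinate sphere, integrate over the other components and sum over $i$. With norms taken in $L^q(\mu)$, this gives
$$n\|f\|^q\le Ha^q\|1+f\|^q .$$
Thus $\|f\|\le\frac12\|1+f\|$, and the triangle inequality gives $\|1+f\|\le2$.

On $A$ one has $1+f=\mathrm e^{a\delta/2}$, so $\mu(A)\le2^q\mathrm e^{-qa\delta/2}$. Since $H^{1/q}=CL^{1/p}$, the product $a\delta$ is a constant multiple of $\kappa$. Lemma 4.1 completes the proof. ∎

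## 6 Observer design

For fixed $\delta$, the bound of Theorem 5.4 decays more slowly in $n$ than the value attained by the gradient observer. We now construct an innovation that matches it. The design uses many cells, each avoiding its own choice of one excluded point per sphere, and gathers them into a single basin.

Let $g:[0,\pi]\to(0,\infty)$ be continuous, non-decreasing and log-concave. For a *pole* $\xi\in\mathcal Y$, define
$$G(y,\xi)=\prod_{i=1}^ng\big(d(y_i,\xi_i)\big).$$
Poles $\xi^1,\dots,\xi^N$ and positive weights $\lambda_1,\dots,\lambda_N$ determine disjoint open cells
$$U_j=\big\{y:\ y_i\ne\xi^j_i\text{ for all }i,\ \ \lambda_jG(y,\xi^j)>\lambda_lG(y,\xi^l)\text{ for all }l\ne j\big\}.$$
Write $U=\bigcup_jU_j$.

The cells need not be contractible, but they can all be shrunk at once without colliding. The reason is the no-crossing principle of optimal transport (McCann, 1997; Villani, 2009).

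**Lemma 6.1.** *For every compact $K\subset U$ there is a diffeomorphism $\Psi$ of $\mathcal Y$ with $\Psi(K)\subset\mathcal A^\circ$.*

*Proof.* Put $m^j=-\xi^j$. For $y\in U_j$, let $\Phi_t(y)$ move each $y_i$ a fraction $t$ of the way along its unique shortest geodesic to $m^j_i$. In normal coordinates at $m^j$ this is multiplication by $1-t$. It is therefore an open embedding of $U_j$ for $0\le t<1$.

Suppose that $\Phi_t(y)=\Phi_t(y')$ with $y\in U_j$, $y'\in U_l$ and $j\ne l$. Put $a_i=d(y_i,m_i^j)$ and $b_i=d(y_i',m_i^l)$. The triangle inequality through the common point gives
$$d(y_i,m_i^l)\le ta_i+(1-t)b_i,\qquad d(y_i',m_i^j)\le tb_i+(1-t)a_i .$$
The function $\psi(\theta)=-\log g(\pi-\theta)$ is convex and non-decreasing, so
$$\psi(d(y_i,m_i^l))+\psi(d(y_i',m_i^j))\le\psi(a_i)+\psi(b_i).$$
Summing over $i$ yields
$$G(y,\xi^l)\,G(y',\xi^j)\ge G(y,\xi^j)\,G(y',\xi^l).$$
This contradicts the product of the strict inequalities given by $y\in U_j$ and $y'\in U_l$. Hence $\Phi_t$ is an open embedding of all of $U$.

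Choose $R\in\mathbf{SO}(3)^n$ that moves the finitely many points $m^j$ into $\mathcal A^\circ$. For $t_0<1$ close enough to one, $R\,\Phi_{t_0}(K)\subset\mathcal A^\circ$.

The velocity of $\Phi_t$ is a smooth time-dependent vector field on the relatively open set
$$\{(t,\Phi_t(y)):0\le t\le t_0,\ y\in U\}\subset[0,t_0]\times\mathcal Y .$$
Multiply it by a compactly supported cut-off that equals one on the track of $K$, and extend by zero. The resulting flow at time $t_0$ is a diffeomorphism of $\mathcal Y$ that agrees with $\Phi_{t_0}$ on $K$. Composing it with $R$ gives $\Psi$. ∎

It remains to choose the cells so that many balls $B_p(y,\delta)$ lie inside $U$. Let $G^+(y,\xi)$ be the maximum of $G(\cdot,\xi)$ on this ball. Let $G^-(y,\xi)$ be the minimum if $d(y_i,\xi_i)>\delta$ for all $i$, and zero otherwise. By rotation invariance, the integrals
$$Z^\pm=\int G^\pm(y,\xi)\,\mathrm d\mu(\xi)$$
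do not depend on $y$. The next lemma is a version of the correlated sampling used for foams on the torus.

**Lemma 6.2.** *For every $\gamma<Z^-/Z^+$ there are finitely many poles and weights such that $\mu\{y:B_p(y,\delta)\subset U\}>\gamma$.*

*Proof.* Draw $N\ge2$ poles from $\mu$, and let each $1/\lambda_j$ be exponential with mean one, all independently. Fix $y$ and write $G_j^\pm=G^\pm(y,\xi^j)$.

The event that $\lambda_jG_j^->\lambda_lG_l^+$ for all $l\ne j$ implies $B_p(y,\delta)\subset U_j$. These events are disjoint. Given the poles, the $j$th has probability
$$\frac{G_j^-}{G_j^-+\sum_{l\ne j}G_l^+}\ge\frac{G_j^-}{\sum_lG_l^+}.$$
The probability that $B_p(y,\delta)\subset U$ is therefore at least
$$\mathbb E\Big[\sum_jG_j^-\Big/\sum_jG_j^+\Big].$$
This expectation does not depend on $y$. By the law of large numbers and bounded convergence, it tends to $Z^-/Z^+$ as $N\to\infty$. Integrating over $y$ shows that a suitable realisation exists for large $N$. ∎

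**Lemma 6.3.** *For $1<p<\infty$, the profile $g$ can be chosen so that $Z^-/Z^+\ge\mathrm e^{-C\kappa}$.*

*Proof.* Define
$$\ell=\delta\kappa^{-1/p},\qquad F(s)=\int_0^s(\delta+v)^{1-p}\,\mathrm dv,$$
and, for $u\in\mathbb R$,
$$s(u)=(u-\delta)_++q\ell,\qquad w(u)=q\,\frac{F'(s(u))}{F(s(u))} .$$
It follows from (1) that
$$(\delta/\ell)^p=\kappa,\qquad \ell^qL^{1-q}=\kappa/n. \tag{6}$$
Let $g$ solve $(\log g)'=w$ with $g(\delta)=F(q\ell)^q$. Then $g(u)=F(s(u))^q$ for $u\ge\delta$. The function $F$ is increasing and concave with $F(0)=0$, so $w$ is positive and non-increasing. Hence $g$ is increasing and log-concave.

We first bound the variation of $g$. One has
$$w(u)\le1/\ell,\qquad w(u-\ell)\le2^pw(u). \tag{7}$$
The first inequality follows from $F(s)\ge sF'(s)$ and $s(u)\ge q\ell$. For the second, note that $s(u-\ell)\ge\max(s(u)-\ell,\ell)\ge s(u)/2$, while $F(s/2)\ge F(s)/2$ and $F'(s/2)\le2^{p-1}F'(s)$.

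Put $V=(2^p\ell w)^q$, so that $0\le V\le2^{pq}$. For $u,u'\in[0,\pi]$ and $h=|u'-u|/\ell$, we claim that
$$|\log g(u')-\log g(u)|\le h^p+V(u). \tag{8}$$
If $h\ge1$, then (7) bounds the left side by $h\le h^p$. If $h<1$, then (7) bounds it by $h\cdot2^p\ell w(u)$, and Young's inequality applies.

Now let $y'\in B_p(y,\delta)$, and apply (8) to $u_i=d(y_i,\xi_i)$ and $u_i'=d(y_i',\xi_i)$. By (6), the terms $h_i^p$ sum to at most $\kappa$. Therefore
$$G^+\le\mathrm e^{\kappa}\prod_ig(u_i)\mathrm e^{V(u_i)},\qquad G^-\ge\mathrm e^{-\kappa}\prod_ig(u_i)\mathrm e^{-V(u_i)}\mathbf 1_{\{u_i>\delta\}} .$$
Let $\nu$ be the probability measure on $[0,\pi]$ with density $g(u)\sin u/Z_0$, where $Z_0$ is the normalising constant. Integrating over $\xi$ gives
$$\frac{Z^-}{Z^+}\ge\mathrm e^{-2\kappa}\left(\frac{\int_{(\delta,\pi]}\mathrm e^{-V}\,\mathrm d\nu}{\int\mathrm e^{V}\,\mathrm d\nu}\right)^{\!n}. \tag{9}$$

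It remains to estimate these two integrals. Since $F(\pi-\delta)=L$ and $\delta\le1$, concavity gives
$$Z_0\ge g(\pi/2)\ge F(\pi/2-\delta)^q\ge(L/4)^q .$$
From $F'(s)^q=(\delta+s)^{-p}$ one obtains
$$g(u)w(u)^q\le q^q\max(u,\delta)^{-p}\ \text{ on }[0,\pi],\qquad g(u)\le(q\ell)^q\delta^{-p}\ \text{ on }[0,\delta].$$
Restricting the integral in (1) to $[\delta,2\delta]$ shows that $\delta^{2-p}\le2^{p-1}L$. Writing $\zeta=\nu([0,\delta])$, these bounds and (6) give
$$\int V\,\mathrm d\nu+\zeta\le C\ell^qL^{1-q}=C\kappa/n .$$
Also $\zeta\le\sin^2(\delta/2)\le1/4$, because $g$ is increasing.

Since $V$ is bounded, the denominator in (9) is at most $1+C\int V\,\mathrm d\nu\le\mathrm e^{C\kappa/n}$. By Jensen's inequality, the numerator is at least
$$(1-\zeta)\exp\Big(-\tfrac43\int V\,\mathrm d\nu\Big)\ge\mathrm e^{-C\kappa/n}.$$
Substituting in (9) proves the lemma. ∎

**Theorem 6.4.** *Let $1<p<\infty$, $n\ge1$, $0<\delta\le1$ and $k>0$, and fix any origin $y^\circ$. There is a smooth time-invariant field $X$, conjugate to $X^\circ$ by a diffeomorphism fixing $y^\circ$, such that:*

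1. *The equilibrium $y^\circ$ is almost globally asymptotically stable and locally exponentially stable, with linearisation $-kI$.*
2. *The set of $y$ for which $B_p(y,\delta)$ lies in the basin of $X$ has measure at least $\mathrm e^{-C\kappa}$. The conclusions of Lemma 3.3 hold on this set.*

*Consequently,*
$$\mathrm e^{-C\kappa}\le\beta_p(n,\delta)\le2^q\,\mathrm e^{-c\kappa}. \tag{10}$$

*Proof.* By Lemmas 6.2 and 6.3 and inner regularity, after increasing $C$ there are cells and a compact set $A$ with $\mu(A)\ge\mathrm e^{-C\kappa}$ and $A^\delta\subset U$. Apply Lemma 6.1 to $K=A^\delta$.

Choose $R\in\mathbf{SO}(3)^n$ with $\Psi(Ry^\circ)=y^\circ$, put $\Theta=\Psi\circ R$, and define
$$X(e)=(\mathrm d\Theta(e))^{-1}X^\circ(\Theta(e)).$$
The basin of $X$ is $\Theta^{-1}(\mathcal A^\circ)$, which is open and has full measure. The linearisation at $y^\circ$ is conjugate to $-kI$, and so equals $-kI$. The basin contains $R^{-1}(A^\delta)=(R^{-1}A)^\delta$, and $\mu(R^{-1}A)=\mu(A)$. This proves both properties. Lemma 3.3 and Theorem 5.4 now give (10). ∎

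Define the *noise margin* of a class of observers as the supremum of those $\delta\le1$ for which some member has $\mu(\mathcal R_{p,\delta})\ge1/2$. Evaluating (1) and using (10) and Theorem 5.1 gives the following orders as $n\to\infty$. The constants may depend on $p$ and, in the last column, on $\delta$.

| Observers | Budget | Noise margin | Best fraction at fixed $\delta$ |
|---|---|---|---|
| Decoupled | any $p$ | $n^{-1/2}$ | $\cos^{2n}(\delta/2)$ |
| Continuous | $p=\infty$ | $n^{-1/2}$ | $\cos^{2n}(\delta/2)$ |
| Continuous | $2<p<\infty$ | $n^{-1/2}$ | $\exp(-\Theta(n^{1-1/p}))$ |
| Continuous | $p=2$ | $\sqrt{(\log n)/n}$ | $\exp(-\Theta(\sqrt n))$ |
| Continuous | $1<p<2$ | $n^{-(1-1/p)}$ | $\exp(-\Theta(n^{1-1/p}))$ |

**Remark 6.5.** Theorem 6.4 is an existence result. The field depends on $p$ and $\delta$, and we bound neither its expansion rate nor its cost of evaluation. Its guarantee for time-varying noise uses the flow model of Section 3. The impossibility results of Theorems 5.1 and 5.4 need only a constant bias and exact zero flow. The optimal order for $p=1$ is not determined here.

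## 7 Conclusion

This paper quantifies almost global convergence in VSLAM for continuous observers with a fixed initial estimate and uniformly distributed initial bearings. The gradient observer is exactly optimal against a bounded bias on each bearing. Among equivariant observers with the same bound on the expansion rate, its noise-free settling time is optimal up to a term independent of the map size. Coupling the landmarks improves robustness against a shared $\ell_p$ budget, $1<p<\infty$, to the extent given by (10). For every $p>1$ the noise margin still tends to zero as the map grows, so a margin independent of $n$ requires leaving this class, for example by initialising from measurements or allowing resets.
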